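# Sharp Scales of Slow Variation for the Stability of μ-MaxWeight Network Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The μ-MaxWeight policy controls a queueing network through a state-dependent weight vector. Kasparick and Wunder state that it is throughput optimal if, at large backlog, the normalized weights are nearly constant over bounded distances and nearly zero on bounded queues. We show that this statement fails already for two queues. We then determine the distance $\ell(r)$ over which the weights must be nearly constant at backlog $r$, where $\ell$ is concave and sublinear. The setting is the i.i.d. controlled random walk model with an exponential moment and strictly feasible arrival rates.

For two queues, the amended conditions guarantee throughput optimality if and only if $\ell(r)$ is at least of order $\log r$. For three or more queues, no $\ell$ suffices. If the weights are also proportional to the gradient of a monotone function, it suffices that $\ell(\ell(r))$ be at least of order $\log r$. For three or more queues this is also necessary, under a regularity assumption on $\ell$. Our sufficient conditions bound all moments of the backlog.

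## I. Introduction

MaxWeight scheduling [1] stabilizes a network without knowing its arrival rates. It weights each queue by its length, which leaves no room for the costs of a particular application. One would therefore like to replace the vector $x$ of queue lengths by a designed weight vector $\mu(x)$, called a scheduling field, and to know which designs preserve stability.

Kasparick and Wunder [2, Theorem 1] give a very general answer, with a proof in [3]. Their criterion involves only the direction of $\mu$, which is all that the policy uses. Far from the origin, this direction should change little over bounded distances, and it should give little weight to short queues.

This criterion is not sufficient. A field that turns slowly can still turn within the reach of a rare random fluctuation, and such fluctuations can drive the backlog to infinity. This paper finds how slowly the field has to turn.

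### A. Contributions

We consider i.i.d. networks of $m$ queues with an exponential moment and strictly feasible arrival rates. We keep the boundary condition of [2], and we require the direction of $\mu$ to be nearly constant over distances of order $\ell(r)$ at backlog $r$. Here $\ell$ is concave and sublinear, and [2] is the case $\ell\equiv1$. The table shows exactly when these two conditions make every field in a class throughput optimal.

| Class of fields | Queues | Necessary and sufficient condition |
|---|---|---|
| All fields | $m=2$ | $\liminf \ell(r)/\log r>0$ |
| All fields | $m\ge3$ | No $\ell$ suffices |
| Gradient fields with a potential between two positive powers of the backlog | $m\ge2$ | $\liminf \ell(r)/\log r>0$ |
| All gradient fields | $m\ge3$ | $\liminf \ell(\ell(r))/\log r>0$ |

Necessity in the last row is proved for $\ell$ with $\ell(r\ell(r))=O(\ell(r))$. The counterexample for the first and third rows is a single-hop system. Those for the other two rows use links that emit more packets than they consume, as the model of [2] permits.

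The sufficient conditions bound every moment of the backlog, whereas [2] asserts a bound for an unspecified function of it. They remain valid when the gradient property is replaced by an acyclicity condition. We also show that any cost function that increases at least linearly in each queue can be smoothed into a throughput optimal policy.

### B. Related Work

MaxWeight has been extended to nonlinear weights [4], to symmetric matrices of weights [5], and to piecewise quadratic potentials [6]. Apart from [2], [3], the closest results are those of Meyn [7] and Leonardi [8] on fields $\mu=\nabla h$. Meyn perturbs a function with a Lipschitz gradient. Leonardi assumes that $h$, its gradient and its Hessian are asymptotically insensitive to bounded shifts, and obtains all moments. He also allows nonmonotone potentials and, under stronger assumptions, Markov-modulated input. We treat neither.

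These proofs use $h$ as a Lyapunov function, so they must control the length of $\nabla h$. Our conditions do not restrict this length, and for two queues they do not assume a potential. The instability found in [9] is different from ours, since it concerns MaxWeight without backpressure.

Several of our tools have earlier sources:

- The acyclicity condition is a version of Ville's axiom in consumer theory [10], where the special role of two dimensions is classical.
- Time blocks of logarithmic length appear in discrete-review control [11], and drift over state-dependent blocks is studied in [12].
- Our smoothing is a soft median filter, related to threshold dynamics [13].
- One counterexample uses noise-driven motion in a tilted periodic potential [14]. Another borrows the idea of doubling under the control of a counter from vector addition systems [15].

### C. Organization

Sections II and III set up the model and the conditions. Section IV states the stability and instability theorems, Section V applies them to cost functions, and Section VI concludes. The longer proofs are in the appendices.

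### D. Notation

We write $|x|$ for the $l_1$ norm, $e_i$ for the unit vectors and $\mathbf 1$ for the all-ones vector. Vector inequalities, the maximum $\vee$, the positive part $[\cdot]^+$ and monotonicity are componentwise. "Large $x$" means that $|x|$ is large. Subscripts on $\Pr$ and $\mathbb E$ give the initial state. Symbols introduced in a proof are local to it.

## II. System Model

As in [2], the backlog $Q(t)\in\mathbb N_0^m$ obeys
$$Q(t+1)=[Q(t)+B(t+1)U(t)]^++A(t+1).\tag{1}$$
The pairs $(A(t),B(t))\in\mathbb N_0^m\times\mathbb Z^{m\times l}$ are i.i.d. with mean $(\alpha,B)$. The control $U(t)$ lies in $\mathcal U=\{u\in\{0,1\}^l:Cu\le\mathbf 1\}$, where $C$ is a binary matrix. In our counterexamples $C=\mathbf 1^T$, so a control selects at most one column.

Put $\xi(t)=|A(t)|+\sum_{i,j}|B_{ij}(t)|$. We call the network *admissible* if there are $\lambda,\epsilon>0$ and $u\in\operatorname{conv}\mathcal U$ with
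$$\mathbb E e^{\lambda\xi(1)}<\infty,\qquad Bu+\alpha\le-\epsilon\mathbf 1.\tag{2}$$
Bounded service with bounded or Poisson arrivals satisfies the first condition.

### A. Stability

**Definition 1.** The chain $Q$ is *f-stable* if, for each initial state, $\limsup_t\mathbb E f(Q(t))<\infty$ for some $f\ge0$ with $f(x)\to\infty$ as $|x|\to\infty$.

**Definition 2.** A policy for $m$ queues is *throughput optimal* if it makes every admissible network with $m$ queues f-stable.

The definition in [2] refers to all stabilizable arrival rates. Admissible networks are stabilized by ordinary MaxWeight, so our counterexamples apply to that definition too.

For an f-stable chain, the time averages of the laws of $Q(t)$ are tight, and their limit points are invariant probabilities. If $0$ is reachable from every state, every invariant probability charges $0$. In that case, an infinite mean return time to $0$ rules out f-stability.

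## III. Preliminaries

A *scheduling field* is a map $\mu:\mathbb R_+^m\to\mathbb R_+^m$ that vanishes exactly at $0$. Write $\bar\mu=\mu/|\mu|$. The μ-MaxWeight policy selects
$$u^*(x)\in\arg\min_{u\in\mathcal U}\langle\mu(x),Bu+\alpha\rangle,\tag{3}$$
with ties broken by any fixed function of $x$. By (2),
$$\langle\bar\mu(x),Bu^*(x)+\alpha\rangle\le-\epsilon\qquad(x\ne0).\tag{4}$$

A *window* is a concave nondecreasing function $\ell:[0,\infty)\to[1,\infty)$ with $\ell(r)=o(r)$. Concavity gives $\ell(tr)\le t\ell(r)$ for $t\ge1$. The window is *regular* if $\ell(r\ell(r))=O(\ell(r))$. The two basic conditions on a field are as follows.

- **(A1$_\ell$)** For every $K$, $\ \sup\{|\bar\mu(y)-\bar\mu(x)|:y\in\mathbb R_+^m,\ |y-x|\le K\ell(|x|)\}\to0$ as $|x|\to\infty$.
- **(A2)** For every $K$ and $i$, $\ \bar\mu_i(x)\to0$ as $|x|\to\infty$ with $x_i\le K$.

For $\ell\equiv1$, these are the hypotheses of [2, Theorem 1]. Under (A1$_\ell$), it is enough to check (A2) at $x_i=0$, and it then extends to $x_i\le K\ell(|x|)$.

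An *$\eta$-descent* is a polygonal path $\gamma$ in $\mathbb R^m_+$, of positive length, along which $\langle\bar\mu(\gamma),\dot\gamma\rangle\le-\eta|\dot\gamma|$. We use two conditions on descents.

- **(A3)** For every $\eta>0$ there is an $R$ such that no $\eta$-descent within $\{|w|\ge R\}$ leads from a point $x$ to a point $y\ge x$.
- **(A4)** For every $\eta>0$ there are $R,q$ such that every $\eta$-descent within $\{|w|\ge R\}$ from $x$ to $y$ has $|y|\le|x|^q$.

We call $\mu$ a *gradient field* with *potential* $h$ if $h:\mathbb R^m_+\to\mathbb R$ is nondecreasing and, for large $x$, $h$ is $C^1$ and $\mu(x)$ is a positive multiple of $\nabla h(x)$. The multiple may depend on $x$ in any way.

**Lemma 1.** *(i) A gradient field satisfies (A3). It satisfies (A4) if $|x|^{1/q}\le h(x)\le|x|^q$ for some $q\ge1$ and all large $x$.*

*(ii) For $m=2$, condition (A1$_\ell$) implies (A3) and (A4).*

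*Proof.* Part (i) holds because $h$ strictly decreases along descents far from the origin.

For (ii), use the coordinates $s=x_1-x_2$ and $z=x_1+x_2$. Given a smooth $a:\mathbb R^2\to[-1,1]$, let $h(x)$ be the value at $s=0$ of the solution of $dz/ds=-a$ through $x$. Smooth dependence on initial values gives
$$\nabla h=\partial_zh\cdot(1+a,1-a),\qquad\partial_zh>0,\qquad|h-z|\le|s|\sup|a|.\tag{5}$$

Let $0<\eta<1$. Obtain $a$ by interpolating the lattice values of $(1-\eta/4)(\bar\mu_1-\bar\mu_2)([x]^+)$ with a smooth partition of unity whose supports have bounded diameter. Use the value $0$ where $[x]^+=0$. Then $|a|\le1-\eta/4$, and (A1$_\ell$) gives $|\bar\mu-\frac12(1+a,1-a)|\le\eta/2$ for large $x$. Hence $h$ strictly decreases along $\eta$-descents far from the origin. It is nondecreasing, and $\eta|x|/4\le h(x)\le2|x|$ on $\mathbb R_+^2$. Both conditions follow. ∎

Our constructions need a scale slightly larger than $\ell$. A *majorant* of $\ell$ is a smooth nondecreasing function $\Lambda\ge1$ with
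$$\ell=o(\Lambda),\qquad\Lambda(r)=o(r),\qquad r\Lambda'(r)\le2\Lambda(r).$$
To obtain one, average $\ell(r+t)$ over $t\in[1,2]$ with a smooth density, and multiply by a smooth concave $\omega\ge1$ that tends to infinity slowly enough. Then $\Lambda\le3\omega\ell$ on $[1,\infty)$, and $\omega$ may grow as slowly as we wish.

## IV. μ-MaxWeight

The two thresholds are
$$\textbf{(L1)}\quad\liminf_{r\to\infty}\frac{\ell(r)}{\log r}>0,\qquad\qquad\textbf{(L2)}\quad\liminf_{r\to\infty}\frac{\ell(\ell(r))}{\log r}>0.$$

**Theorem 1.** *Let an admissible network be controlled by (3), where $\mu$ satisfies (A1$_\ell$) and (A2) for a window $\ell$. Suppose that one of the following holds:*

*(a) $m=2$ and (L1);*

*(b) (A3), (A4) and (L1);*

*(c) (A3) and (L2).*

*Then $\sup_t\mathbb E_x|Q(t)|^p<\infty$ for every state $x$ and every $p\ge1$. In particular, the policy is throughput optimal.*

*If (A3) and (L1) are assumed in place of (a)–(c), some finite set is still reached almost surely from every state.*

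*Proof.* See Appendix A. ∎

**Theorem 2.** *Let $\ell$ be a window. In each case below there are a field satisfying (A1$_\ell$) and (A2), and an admissible network, for which (3) is not f-stable. The network has bounded $\xi(t)$, and $0$ is reachable from every state.*

*(a) $m\ge2$ and (L1) fails. The field is a gradient field whose potential is comparable to $|x|$ for large $x$. If $\ell(r)=o(\log r)$, the chain is transient.*

*(b) $m\ge3$, $\ell$ is regular, (L1) holds and (L2) fails. The field is a gradient field, and the state $0$ is null recurrent.*

*(c) $m\ge3$ and $\ell$ is arbitrary. The field does not depend on $\ell$, and the chain is transient.*

*Proof.* See Appendix C. ∎

Lemma 1 and the two theorems prove the table in Section I. Theorem 2(a) with $\ell\equiv1$ disproves [2, Theorem 1] and [3, Theorem 4.1]. We make no claim about Theorems 2 and 3 of [2], whose hypotheses also constrain the length of $\nabla h$.

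**Remark 1.** The critical growth in (L2) is that of a functional square root of the logarithm. For gradient fields with $m\ge3$, the window $(\log r)^k$ is too small for every $k$. The window $\exp((\log r)^\delta)$ is large enough for every $0<\delta<1$.

The composition has an informal explanation. At backlog $r$, a fluctuation that crosses the window has probability exponentially small in $\ell(r)$. The descent that follows it can reach a backlog of roughly $\ell^{-1}(r)$. Condition (L2) balances these two quantities.

### A. Example: An Unstable System of Two Queues

The network for Theorem 2(a) has the constant service matrix
$$B=-\begin{pmatrix}3&0&2\\0&3&2\end{pmatrix}$$
and independent $\mathrm{Binomial}(3,0.6)$ arrivals. The third column satisfies (2) with $\epsilon=0.2$.

Let $\chi$ be smooth, odd and nondecreasing, with $\chi=1$ on $[1,\infty)$. For a majorant $\Lambda$, a large constant $K\ge2$ and $x\neq0$, set
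$$\phi(z)=\int_0^z\frac{dy}{\Lambda(y)},\qquad\theta(x)=\frac{x_1-x_2}{|x|},$$
$$a(x)=\chi\big(K(\sin\phi(|x|)+2\theta(x))\big),\qquad\mu=(1+a,1-a).\tag{6}$$
The policy uses the third column only in thin bands. Elsewhere the total backlog drifts upward, and noise carries it across the bands.

With $\Lambda(z)=\log z$ for large $z$, this field has $\|\nabla\bar\mu\|=O(1/\log|x|)$ and the chain is transient. By Theorem 1(a), every two-queue field with (A2) and $\|\nabla\bar\mu\|=o(1/\log|x|)$ is throughput optimal.

## V. Cost-Function Choice

Theorem 1(c) restricts only the shape of the level sets of a potential. We can therefore work with discontinuous or rapidly growing costs by smoothing their level sets.

### A. Policy Design

Fix a window $\ell$ and a majorant $\Lambda$. Let $\varphi$ be a smooth probability density on $\mathbb R^m$ that is positive exactly on $(0,1)^m$, and let $\sigma(t)=1/(1+e^{-t})$. For a nondecreasing $g:\mathbb R^m_+\to\mathbb R$, define $h(x)$ by
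$$\int\sigma\big(g(x+\Lambda(\|x\|_2)y)-h(x)\big)\varphi(y)\,dy=\tfrac12.\tag{7}$$
Thus $h(x)$ is a soft median of $g$ over the cube $\square(x)=x+\Lambda(\|x\|_2)(0,1)^m$.

**Lemma 2.** *Suppose that $g(x+t\mathbf 1)\ge g(x)+c_0t$ for some $c_0>0$ and all $x\ge0$, $t\ge0$.*

*(i) The function $h$ is nondecreasing and smooth for $x\ne0$, and $g(x)\le h(x)\le g(x+\Lambda(|x|)\mathbf 1)$.*

*(ii) The gradient $\mu=\nabla h$ is nonzero for large $x$ and satisfies (A1$_\ell$).*

*(iii) If $x\ne0$, $x_i=0$, and $g$ does not depend on coordinate $i$ in $\square(x)$, then $\mu_i(x)=0$.*

*(iv) Suppose that the sublevel sets of $g$ are finite unions of polyhedra. As $|x|\to\infty$, $\bar\mu(x)$ is within $o(1)$ of the convex cone generated by the outer facet normals of $\{g\le h(x)\}$ inside $\square(x)$.*

*Proof.* See Appendix B. ∎

**Theorem 3.** *Let $c:\mathbb R_+^m\to\mathbb R_+$ satisfy $c(y)-c(x)\ge c_0|y-x|$ for some $c_0>0$ and all $y\ge x$. Let $\Lambda$ be a majorant of a window satisfying (L2). Then there are a constant $K$ and a function $h$, smooth for $x\neq0$, with*
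$$c(x)\le h(x)\le c(x+K\Lambda(|x|)\mathbf 1).$$
*Its gradient is nonnegative and nonzero for large $x$. Every field that equals $\nabla h$ for large $x$ gives a throughput optimal policy with all moments bounded.*

*Proof.* Put $b(x)=\min\{\|x\|_\infty,\Lambda(m\|x\|_\infty)\}$ and $g(x)=c(x\vee b(x)\mathbf 1)$. This function is nondecreasing. Taking the maximum with $b(x)\mathbf 1$ does not change a largest coordinate of $x$, so Lemma 2 applies. The bounds on $h$ follow from part (i) and $r\Lambda'\le2\Lambda$.

Let $x$ be large with $x_i=0$. Every $w\in\square(x)$ has $w_i<b(w)\le\|w\|_\infty$, so $g$ does not depend on coordinate $i$ there. Parts (ii) and (iii) give (A1$_\ell$) and (A2). Now apply Lemma 1(i) and Theorem 1(c). ∎

### B. Example: Linear Cost for Two Queues

For a linear cost with coefficients $c_1,c_2>0$, the design rule of [2] gives
$$\mu_i(x)=c_i(1-e^{-v_i}),\qquad v_i=\frac{x_i}{\vartheta(1+x_j)},\qquad\{i,j\}=\{1,2\},$$
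with a parameter $\vartheta>0$. Since $1+|x|=(1+x_j)(1+\vartheta v_i)$, differentiation gives $|\nabla\mu_i|=O((1+v_i)^2e^{-v_i}/|x|)=O(1/|x|)$. Moreover, $|\mu|$ is bounded away from zero for large $x$, and $\mu_i=0$ at $x_i=0$. Theorem 1(a) therefore shows that this policy is throughput optimal for every $\vartheta$.

## VI. Conclusions

Slow variation over bounded distances does not make μ-MaxWeight stable. For admissible networks with two queues, the correct scale is the logarithm. With more queues, a structural condition is needed as well. For gradient fields and regular windows, the correct scale is then a functional square root of the logarithm.

We have not treated heavy-tailed arrivals. We also leave open whether the particular design rule of [2] is throughput optimal for three or more queues.

## Appendix A: Proof of Theorem 1

By Lemma 1, case (a) is contained in case (b). Also, (L2) implies (L1), because $\ell(r)\le r$ for large $r$. We may thus assume (A3) and (L1) throughout.

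Put $b=1+\mathbb E\xi(1)$ and $n(x)=\lceil K\ell(|x|)\rceil$. We will choose a large $K\ge4/\epsilon$ first, and then a large $R$. Let $F=\{x\in\mathbb N_0^m:|x|\le R\}$. For states $x\notin F$ and $y$, write $x\to y$ if
$$|y-x|\le b\,n(x),\qquad\langle\bar\mu(x),y-x\rangle\le-\epsilon n(x)/2.$$

**Step 1: a block of $n(x)$ slots usually follows an arrow.** We claim that there is a $\kappa>0$, independent of $K$, such that for large $R$
$$\Pr\nolimits_x\{x\not\to Q(n(x))\}\le2e^{-\kappa n(x)}\qquad(x\notin F).\tag{8}$$
Write $n=n(x)$ and $\Sigma=\sum_{t=1}^n\xi(t)$, and put
$$M_n=\sum_{t=1}^n\big\langle\bar\mu(x),(B(t)-B)U(t-1)+A(t)-\alpha\big\rangle.$$
The summands are martingale differences bounded in absolute value by $\xi(t)+b$. By (2) and Chernoff's bound, each of the events $\{\Sigma>bn\}$ and $\{M_n>\epsilon n/4\}$ has probability at most $e^{-\kappa n}$. Here $\kappa$ depends only on the network.

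Suppose that neither event occurs. The chain stays within distance $bn$ of $x$, so (4) and (A1$_\ell$) give $\langle\bar\mu(x),BU(t)+\alpha\rangle\le-\epsilon+o(1)$ for $t<n$. The positive part in (1) adds at most $bn$ packets in total. It acts only on queues with $x_i\le bn$, and these have $\bar\mu_i(x)=o(1)$. Hence
$$\langle\bar\mu(x),Q(n)-x\rangle\le(-\epsilon+\epsilon/4+o(1))n,$$
which proves (8).

**Step 2: chains of arrows are descents.** Let $x\to y$, and put $y^+=y+(\epsilon n(x)/4)\mathbf 1$ and $b'=b+m\epsilon/4$. Each of $v=y-x$ and $v=y^+-x$ satisfies $|v|\le b'n(x)$ and $\langle\bar\mu(x),v\rangle\le-\epsilon n(x)/4$.

By (A1$_\ell$), for large $R$ the segments from $x$ to $y$ and to $y^+$ are $\eta$-descents with $\eta=\epsilon/(8b')$. They lie in $\{|x|/2\le|w|\le2|x|\}$. Note that $\eta$ does not depend on $K$. By (A3), a chain of arrows never repeats a state.

Consider a chain $x\to\dots\to x'\to y$, where possibly $x'=x$. Replace its last endpoint by $y+(\epsilon n(x')/4)\mathbf 1$. By (A3), this point does not dominate $x$, so $\epsilon n(x')/4<|x|$. Consequently,
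$$\ell(|x'|)\le|x|,\qquad|y|\le2|x'|.\tag{9}$$
Let $\mathcal R(x)$ be the set of states reachable from $x$ by zero or more arrows. It is finite by (9), since $\ell\to\infty$.

**Step 3: recurrence.** Observe the chain at the ends of successive blocks. As long as the blocks follow arrows, they start at distinct states, and they must reach $F$ after finitely many steps. By (8), the probability that some block fails to follow an arrow before then is at most
$$\sum_{y\notin F}2e^{-\kappa n(y)}.$$
By (L1), this is at most $1/2$ for large $K$ and $R$. So $F$ is reached with probability at least $1/2$ from every state, and therefore almost surely. The choice of $F$ does not depend on tie-breaking.

**Step 4: a Lyapunov function.** In cases (b) and (c) there is a constant $D$, independent of $K$ and $R$, such that
$$\log(1+|y|)\le D\ell(|x|)\qquad(y\in\mathcal R(x)).\tag{10}$$
For $y=x$, this follows from (L1). For $y\neq x$ in case (b), it follows from (A4) and (L1). In case (c), (9) and (L2) give
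$$\log(1+|y|)\le2\log(1+|x'|)\le D\ell(\ell(|x'|))\le D\ell(|x|).$$

Define
$$W(y)=(1+|y|)^{p+1},\qquad V(x)=\sum_{y\in\mathcal R(x)}W(y).$$
Since arrows form no cycle, $x\to y$ implies $V(y)\le V(x)-W(x)$. Counting lattice points in (10) gives $V(x)\le e^{D'\ell(|x|)}$ with $D'=(m+p+1)D$.

By concavity, $\ell(|Q(n)|)\le\ell(|x|)(1+\Sigma/|x|)$. Since $\ell(|x|)/|x|\to0$, the exponential moment yields
$$\mathbb E_xV(Q(n))^2\le e^{2D'\ell(|x|)+o(n)}.$$
By (8) and the Cauchy–Schwarz inequality,
$$\mathbb E_xV(Q(n))\le V(x)-W(x)+\sqrt2\,e^{D'\ell(|x|)-\kappa n/2+o(n)}.$$
The last term tends to zero if $K>4D'/\kappa$. Moreover,
$$\mathbb E_x\sum_{t<n}|Q(t)|^p\le n\,\mathbb E(|x|+\Sigma)^p=o(W(x)).$$
For large $R$ we conclude that
$$\mathbb E_x\Big[V(Q(n(x)))+\sum_{t<n(x)}|Q(t)|^p\Big]\le V(x)\qquad(x\notin F).$$

**Step 5: moments.** Let $\tau$ be the hitting time of $F$. Summing the last inequality over blocks gives $\mathbb E_x\sum_{t<\tau}|Q(t)|^p\le V(x)$. Decomposing according to the last visit to $F$ up to time $t$, we get
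$$\mathbb E_x|Q(t)|^p\le R^p+V(x)+\sum_{y\in F}\mathbb E_yV(Q(1)).$$
The right side does not depend on $t$. It is finite by (2), because $V(y)\le e^{o(|y|)}$. ∎

## Appendix B: Proof of Lemma 2

Put $H(x,\lambda,s)=\int\sigma(g(x+\lambda y)-s)\varphi(y)\,dy$. Substituting $w=x+\lambda y$ shows that $H$ is smooth. It is nondecreasing in $x$ and $\lambda$. As a function of $s$, it decreases from $1$ to $0$ with $\partial_sH<0$. This proves (i).

For a bounded function $f$ on $(0,1)^m$, let $v(f)=-\int f\nabla\varphi$. With $\lambda=\Lambda(\|x\|_2)$, put $f_x(y)=\sigma(g(x+\lambda y)-h(x))$. At $s=h(x)$ we have
$$\lambda\nabla_xH=v(f_x),\qquad\lambda\partial_\lambda H=-\int f_x\,(m\varphi+\langle y,\nabla\varphi\rangle)=O(1).$$
Since $\Lambda'\to0$, the gradient $\nabla h(x)$ is a positive multiple of
$$v(f_x)+o(1)\,x/\|x\|_2,\tag{11}$$
where $o(1)$ is a scalar. This proves (iii).

Along each line in direction $\mathbf 1$, the function $y\mapsto g(x+\lambda y)$ grows at rate at least $c_0\lambda$. Also, $|\sigma(t)-\mathbb I\{t>0\}|\le e^{-|t|}$. Therefore
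$$\int_{(0,1)^m}\big|f_x(y)-\mathbb I\{g(x+\lambda y)>h(x)\}\big|\,dy=O(1/\lambda).\tag{12}$$

Take sequences with $|x^k|\to\infty$ and $|\tilde x^k-x^k|=O(\ell(|x^k|))$. Nondecreasing functions from the unit cube to $[0,1]$ have uniformly bounded variation, so they form a compact set in $L^1$. Along a subsequence, $f_{x^k}\to f$ and $f_{\tilde x^k}\to\tilde f$. By (7) and (12), both limits are nondecreasing indicator functions with $\varphi$-mean $1/2$.

The component $v_i(f)$ is the integral of $\varphi$ against the nonnegative measure $\partial_if$. Since $f$ is not constant, $v(f)\ne0$. As the sequence was arbitrary, $|v(f_x)|$ is bounded away from zero for large $x$.

Along a further subsequence, $h(x^k)-h(\tilde x^k)$ has a constant sign. The change of coordinates between the two rescaled cubes tends to the identity, because $\ell=o(\Lambda)$ and $\Lambda'\to0$. Hence $f\ge\tilde f$ almost everywhere or $f\le\tilde f$ almost everywhere. Their means agree, so $f=\tilde f$. By (11), both normalized gradients tend to $v(f)/|v(f)|$. This proves (ii).

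Finally, apply $v$ to the indicator in (12). By the divergence theorem, the result is the sum of the outer unit normals of the rescaled sublevel set, each weighted by the integral of $\varphi$ over its facet. With (11), (12) and the lower bound on $|v(f_x)|$, this proves (iv). ∎

## Appendix C: Proof of Theorem 2

We prove (a) for $m=2$, and (b) and (c) for $m=3$. Part D adds further queues.

### A. Proof of (a)

Use the network of Section IV-A and the field (6). If $\ell(r)=o(\log r)$, take $\Lambda(z)=\log z$ for large $z$. In general, choose $r_j\to\infty$ with $\ell(r_j)=o(\log r_j)$, and a majorant with $\Lambda(r_j)\le\frac12\log r_j$ for large $j$. Then $\Lambda(z)\le\log z$ on $[\sqrt{r_j},r_j]$.

**The field.** We have $|\nabla a|=O(1/\Lambda(|x|))$, which gives (A1$_\ell$). If $x_2\le x_1/7$, then $\theta\ge3/4$ and $\mu_2=0$. The symmetric statement holds for $\mu_1$, so (A2) holds. A slot without arrivals reduces any nonzero backlog, so $0$ is reachable.

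Extend $a$ smoothly from $\{x\in\mathbb R_+^2:|x|\ge1\}$ to the plane, with values in $[-1,1]$. Then (5) supplies a potential with $h\le2|x|$. For large $x$ with $x_1\ge x_2$,
$$h(x)\ge h(x_1,0)=h(x_1,x_1/7)\ge h(x_1/7,x_1/7)=2x_1/7\ge|x|/7.$$
The case $x_2\ge x_1$ is the same.

**One episode.** Put $Z_t=|Q(t)|$. Its increments have absolute value at most $6$. They are always at least $|A(t+1)|-4$, and they are at least $|A(t+1)|-3$ when $|a(Q(t))|=1$. The total arrival $|A|$ has mean $3.6$ and can equal $6$. So there are $0<\lambda\le1/4$ and $\lambda'>0$ with
$$\mathbb Ee^{-\lambda(|A|-3)}<1,\qquad\mathbb Ee^{\lambda'(|A|-4)}>1.\tag{13}$$

Start at a state $x$ with $z=|x|$ large and $L:=\Lambda(z)\le\log z$. An *episode* ends at the time
$$\tau=\min\big\{\lceil\sqrt z\,\rceil,\ \inf\{t:|Z_t-z|\ge L\}\big\}.$$
Let
$$D=\{y\in[z-2L,z+2L]:|\sin\phi(y)+2\theta(x)|\le2/K\}.$$
On this interval $\phi'\sim1/L$. Hence $D$ has measure $O(L/\sqrt K)$, uniformly in $\theta(x)$. Fix $K$ so that this measure is at most $\lambda L/(4(\lambda+\lambda'))$.

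During an episode, $\theta$ changes by $O(z^{-1/2})$. For large $z$ and $t<\tau$, the inequality $|a(Q(t))|<1$ therefore implies $[Z_t-6,Z_t+6]\subset D$.

Define an increasing function $G$ by $G(z)=0$ and
$$\log G'(y)=\int_z^y\big(-\lambda+(\lambda+\lambda')\mathbb I\{s\in D\}\big)\,ds.$$
Then $|\log G'(y)+\lambda(y-z)|\le\lambda L/4$. In particular,
$$\sup G\le\frac{e^{\lambda L/4}}{\lambda},\qquad-G(z-L)\ge\frac{e^{-\lambda L/4}(e^{\lambda L}-1)}{\lambda}.\tag{14}$$
If $(\log G')'\ge\kappa\neq0$ almost everywhere on $[y-6,y+6]$, integration gives
$$G(y+\zeta)-G(y)\ge G'(y)\,\frac{e^{\kappa\zeta}-1}{\kappa}\qquad(|\zeta|\le6).$$
Apply this with $\kappa=-\lambda$ when $|a|=1$, and with $\kappa=\lambda'$ otherwise. By (13), before time $\tau$ the drift of $G(Z_t)$ is at least a positive constant times $G'(Z_t)\ge e^{-5\lambda L/4}$. Optional stopping and (14) yield
$$\mathbb E\tau=O(e^{3\lambda L/2})=O(z^{3/8}),\qquad\Pr\{Z_\tau\le z-L\}\le\frac{e^{\lambda L/2}}{e^{\lambda L}-1}.$$
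Thus $Z_\tau\ge z+L$ with probability $1-o(1)$. Since always $|Z_\tau-z|\le L+6$,
$$\mathbb Ee^{-\phi(Z_\tau)}\le(e^{-1}+o(1))\,e^{-\phi(z)}.\tag{15}$$

**Instability.** By (15), $e^{-\phi(Z)}$ is a supermartingale at the ends of successive episodes, as long as their starting levels are large and satisfy $\Lambda(z)\le\log z$.

Suppose first that $\Lambda(z)=\log z$ for large $z$. Fix a large $z_0$ and start at a level $z>z_0$. With probability at least $1-e^{\phi(z_0)-\phi(z)}>0$, no episode ends below $z_0$. On that event $Z_t\to\infty$ almost surely, by the strict contraction in (15). Maximal arrivals raise $Z_t$ by at least $2$ per slot, so such a level is reachable from every state. Hence every state is transient.

In the general case, let $r=r_j$ be large. Start at a level $z\in[2\sqrt r,r]$ and run episodes until one ends outside $[\sqrt r,r]$. This happens almost surely, and $0$ is not visited meanwhile. The exit is at the lower end with probability at most
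$$e^{\phi(\sqrt r)-\phi(z)}\le e^{-z/(2\log r)}.$$
From $0$, maximal arrivals lead to level $2\sqrt r$ with probability at least $e^{-O(\sqrt r)}$. The chain then exceeds $r$ before visiting $0$ with probability at least $1/2$.

From above $r$, it can reach $0$ only through a level in $[r/2,r]$. From there it exceeds $r$ again before visiting $0$, except with probability at most $e^{-r/(4\log r)}$. The mean return time to $0$ is therefore at least $e^{r/(4\log r)-O(\sqrt r)}$. Letting $j\to\infty$ shows that it is infinite. ∎

### B. Proof of (b)

The network has a constant matrix $B$ with seven columns. Six are the *transfers* $-10e_i+20e_j$ with $i\ne j$, and the last is the *drain* $-\mathbf 1$. In each slot, a batch of $11$ packets arrives at queue 2 with probability $1/20$. There are no other arrivals, so the drain satisfies (2).

If $\min_i\mu_i\le\frac14\max_i\mu_i$, the policy transfers from a queue of largest weight to a queue of smallest weight. Indeed, the inner product of $\mu$ with such a column is at most $-5\max_i\mu_i<-|\mu|$.

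We build the field in stages. In stage $n$, one queue acts as a counter, and the other two grow geometrically while it decreases. A rare run of arrivals then starts the next stage.

**Step 1: the scales.** For every fixed $t$, regularity and $\ell\to\infty$ give $\ell(tr)\le K_0\ell(r)$ for large $r$, with $K_0$ independent of $t$. Hence $\ell(r)=r^{o(1)}$. Applying regularity twice gives $\ell(y\ell(y)^2)=O(\ell(y))$. With $y=\ell(r)$, concavity then yields
$$\ell(y\log r)=O\big(\max\{\ell(y),\log r/\ell(y)\}\big).$$
Since (L2) fails, this is $o(\log r)$ along a sequence $r_j\to\infty$.

Let $M$ be a large absolute constant, to be fixed in Step 4, and put $\Psi(r)=M\Lambda(r)\log r$. Choose the majorant with $\omega$ growing so slowly that, for large $r$,
$$\log r\le\Lambda(r),\qquad\Psi(r)\le r^{1/4},\qquad\Lambda(\Psi(r_j))=o(\log r_j).\tag{16}$$
The first inequality follows from (L1). The last property can be arranged because $\Lambda(\Psi(r))\le9M\omega(r)^2\ell(\ell(r)\log r)$.

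Starting from a large $N_0$, choose a sequence with
$$N_{n-1}^2\le N_n,\qquad\Psi(N_n)\le N_{n-1}.\tag{17}$$
We also require infinitely many *special* indices $n$. For these, $N_n\in\{r_j\}$ and $N_{n-i}=\Psi(N_{n-i+1})$ for $i=1,2,3$.

To continue a sequence that ends in $N$, take $r_j$ whose third iterate under $\Psi$ exceeds $N^2$. Let $N'$ be its last iterate before the iterates fall below $N^2$. Append $N',\dots,\Psi(r_j),r_j$. If $\Psi(N')>N$, then $N'>N^4$, and we insert $N^2$ before $N'$. This preserves (17).

Put $L_n=\Lambda(100N_n)\le10^4\Lambda(N_n)$. By (17),
$$L_n\log N_n\le10^4N_{n-1}/M.\tag{18}$$

**Step 2: the field.** In stage $n$, let $(c,d)=(1,3)$ if $n$ is odd and $(c,d)=(3,1)$ if $n$ is even. Queue $c$ is the counter. The boxes
$$\Omega_n=\{x\in\mathbb R_+^3:\ x_c\le30N_{n-1},\ x_d\le30N_n,\ x_2\le N_n\}$$
increase to $\mathbb R_+^3$, and $\Lambda(|x|)\le L_n$ on $\Omega_n$.

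For $n\ge2$, write $L=L_n$ and cut $\Omega_n\setminus\Omega_{n-1}$ into layers. Layer $0$ is given by $x_c\le3L$, and layer $k\ge1$ by $3kL<x_c\le3(k+1)L$. Use the shifted coordinates
$$y_d=x_d-3L,\qquad y_2=x_2-N_{n-1}-3L.$$
In layer $k\ge1$, let $(i,j)=(d,2)$ for odd $k$ and $(i,j)=(2,d)$ for even $k$. We call $i$ the *active* queue. Set $g=|x|$ on $\Omega_1$, and
$$g(x)=\kappa_{n,k}+\begin{cases}\max\{x_d,x_2\}&\text{in layer }0,\\ x_c+2\max\{y_i,\ y_j/10,\ 0\}&\text{in layer }k\ge1.\end{cases}$$
Order the layers lexicographically by $(n,k)$. Choose $\kappa_{n,k}$ so that the values on each layer exceed all earlier values by at least $100N_n$.

The union of $\Omega_1$ with any initial sequence of layers is closed downward. So $g$ is nondecreasing and satisfies $g(x+t\mathbf 1)\ge g(x)+t$. Its sublevel sets are finite unions of polyhedra. Define $h$ by (7), and let $\mu=\nabla h$ for large $x$. Lemma 2 gives (A1$_\ell$).

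For (A2), let $w\in\Omega_n\setminus\Omega_{n-1}$, and let $i$ be any index with $w_i<3\Lambda(|w|)$. We show that $g$ is locally constant along coordinate $i$ at $w$. Since $w_i<3L_n$, a small change of $w_i$ does not change the layer. There are two cases.

- In a layer $k\ge1$, we have $i\ne c$ and $y_i<0$, so the formula for $g$ is unaffected.
- In layer $0$, the formula is affected only if $w_i=\max\{w_d,w_2\}$. This would give $w_i>30N_{n-2}$ and $|w|\le2w_i+N_{n-1}$. Then $\Lambda(|w|)\le\max\{L_{n-1},\Lambda(3w_i)\}\le w_i/3$, a contradiction.

By Lemma 2(iii), $\mu_i(x)=0$ for large $x$ with $x_i=0$. Thus (A2) holds.

**Step 3: the policy within a stage.** Let $n$ be large. Call $x$ *ready for stage $n$* if
$$N_{n-1}<x_2\le2N_{n-1},\qquad x_d\le N_{n-1},\qquad N_{n-1}/30\le x_c\le25N_{n-1}.$$
Such a state lies in the region
$$\mathcal W=\{N_{n-1}<x_2\le N_n-L,\quad x_d\le29N_n,\quad3L<x_c\le25N_{n-1}\}.$$

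For $x\in\mathcal W$, the cube $\square(x)$ meets only layers $k\ge1$ of stage $n$. A sublevel set of $g$ contains all layers before some layer, and none after it. Let $(i,j)$ belong to that one layer. The outer normals in $\square(x)$ are then among
$$e_c,\qquad e_c+2e_i,\qquad e_c+e_j/5.$$
The second occurs only where $y_i\ge\max\{y_j/10,0\}$. By Lemma 2(iv), $\mu(x)/\mu_c(x)$ is within $o(1)$ of a convex combination of the normals that occur. In particular, $\mu_j\le\mu_c/4$. We obtain three facts.

- **(F1)** The control is a transfer, and its destination is not $c$.
- **(F2)** If its source is $i\in\{d,2\}$, and $j$ is the other member of this pair, then $y_i+L\ge\max\{y_j/10,0\}$. This is because the normal $e_c+2e_i$ must occur in $\square(x)$.
- **(F3)** Suppose that its source is $c$, that $3kL<x_c\le(3k+2)L$, and that $i$ is active in layer $k$. Then $y_i\le\max\{(y_j+L)/10,0\}$. Indeed, $\square(x)$ lies in layer $k$, and otherwise $e_c+2e_i$ would be the only normal in it.

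**Step 4: each stage is completed.** Start in a ready state, fix any arrival sequence, and follow the chain until it leaves $\mathcal W$.

By (F1) and (F2), no queue is truncated, $x_c$ does not increase, and $x_2$ stays above $N_{n-1}$. The sum $S=y_d+y_2$ starts at $-6L$ or more and gains at least $10$ per slot, so the chain does leave $\mathcal W$. A transfer out of $c$ adds at least $20$ to $S$. Both $y_d+2y_2$ and $y_2+2y_d$ are nondecreasing.

We first show that the counter does not run out. Each layer that it crosses completely contains a slot to which (F3) applies. After three such layers, $S\ge10L$, so (F3) gives $y_i\le S/10$. Thus $y_i+2y_j\ge1.9S$.

At the corresponding slot in the next layer the roles are exchanged. Using primes for that slot, we have $y_j'\le S'/10$ and hence $y_i'+2y_j'\le1.1S'$. Therefore $S'\ge\frac{19}{11}S$.

Since $S\le30N_n$ in $\mathcal W$, the counter decreases by $O(L\log N_n)$ in total, with an absolute constant. By (18), we can fix $M$ so that this decrease is at most $N_{n-1}/100$. So $x_c$ stays above $3L$.

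Next we show that $x_d$ and $x_2$ remain comparable. For either ordering $(i,j)$ of $d$ and $2$, put $\Phi=y_j-20y_i$. Initially $\Phi\le O(N_{n-1})$, and its increments are bounded. The three possible sources act as follows.

- A transfer out of $j$ decreases $\Phi$, even if a batch arrives.
- A transfer out of $i$ occurs only when $\Phi\le20L$, by (F2).
- There are only $O(N_{n-1})$ transfers out of $c$.

Hence $\Phi\le O(N_{n-1})$ throughout, which gives $x_j\le20x_i+o(N_n)$. The chain must therefore leave $\mathcal W$ with
$$N_n-L<x_2\le N_n,\qquad N_n/21\le x_d\le21N_n,\qquad x_c\le25N_{n-1}.$$

With probability $20^{-\lceil L\rceil}$, a batch arrives in each of the next $\lceil L\rceil$ slots. Whatever the controls are, $x_2$ then gains at least $1$ per slot, and every coordinate changes by $O(L)=o(N_n)$. Since $c$ and $d$ exchange roles, the resulting state is ready for stage $n+1$. The state $0$ has not been visited.

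**Step 5: connection to the empty state.** By the last statement of Theorem 1, some finite set is reached almost surely from every state. Fix $n_0$ such that $\Omega_{n_0-1}$ contains this set and Steps 3 and 4 hold for $n\ge n_0$. Let $N=N_{n_0-1}$, and let $c,d$ belong to stage $n_0$.

Redefine $\mu$ on $\Omega_{n_0-1}\setminus\{0\}$. Where $x_2>N/2$ and $x_c<N$, set $\mu=2e_2+e_d$, which selects the transfer from $2$ to $c$. Elsewhere set $\mu=\mathbf 1$, which selects the drain. This changes neither the asymptotic conditions nor the chain before it enters the box.

Without arrivals, every state in the box leads to $0$. Hence $0$ is reached almost surely from every state. Starting from $0$, a sufficiently long run of batches leads to a state that is ready for stage $n_0$.

**Step 6: the return time.** By Steps 4 and 5, an excursion from $0$ reaches $x_2>N_n-L_n$ with probability at least
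$$\exp\Big(-O\Big(\sum_{1\le i<n}\Lambda(N_i)\Big)\Big).$$
Let $n$ be special. By (16) and (17),
$$\sum_{1\le i\le n-2}\Lambda(N_i)\le2N_{n-3}\le2\Psi(N_{n-1})^{1/4}=O(\Lambda(N_{n-1})).$$
Also, $\Lambda(N_{n-1})=\Lambda(\Psi(N_n))=o(\log N_n)$. The probability is thus at least $N_n^{-o(1)}$.

Increments are bounded, so such an excursion lasts at least a constant times $N_n$. The mean return time to $0$ is at least $N_n^{1-o(1)}$ along the special indices, and hence is infinite. ∎

### C. Proof of (c)

Take indices modulo 3. The columns are the drain $-\mathbf 1$ and the three transfers $-10e_i+20e_{i+1}$. In each slot, with a small probability $\delta$, the output of the transfers is lost. Independently, with probability $\delta$, a batch of $1000$ packets arrives at queue 1. The network is admissible for $\delta<10^{-3}$.

Put $p=x/|x|$ and $\gamma=10^{-4}$. Let $\chi:[0,1]\to[0,1]$ be smooth, equal to $0$ on $[0,0.1]$ and to $1$ on $[0.1+\gamma,1]$. With $\chi_i=\chi(p_i)$, set
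$$\mu_i=\chi_i(1-\chi_{i-1})+\chi_1\chi_2\chi_3.$$
Some $\chi_i$ equals $1$. So either all $\chi_i$ are positive or $\chi_{i-1}=0<\chi_i$ for some $i$, and in both cases $\mu\ne0$. The field is smooth and homogeneous of degree zero, and $\mu_i=0$ when $p_i\le0.1$. It therefore satisfies (A2), and (A1$_\ell$) for every window. A slot with a loss and no batch reduces any nonzero backlog, so $0$ is reachable.

If $p_3\le0.1$, then $\mu=(\chi_1,1-\chi_1,0)$. Its inner products with the mean columns of the transfers $1\to2$ and $2\to3$ are at most $20-30\chi_1$ and $-10(1-\chi_1)$. The smaller of these is at most $-2.5$. The drain gives $-1$, and the third transfer gives a nonnegative value. So the policy uses $1\to2$ or $2\to3$, and it uses $1\to2$ when $p_1\ge0.1+\gamma$.

Consider a *round* that starts with a large total $Z$ and $p_2,p_3\le0.1-\gamma$. For the moment, ignore losses and batches.

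1. The policy uses $1\to2$ until $p_1\le0.1+\gamma$. Meanwhile $x_3$ is constant and the total grows by the amount removed from queue 1. Since $x_1\ge0.8Z$ initially, the total reaches some $Z'\ge1.6Z$. Then $p_3\le0.063$.
2. The policy uses $1\to2$ or $2\to3$ until $p_1\le0.1-\gamma$. Since $x_1$ does not increase, the total grows by at most $0.003Z'$. So $x_3$ grows by at most $0.006Z'$, and $p_3\le0.07$ throughout.

The final state starts a new round with the indices rotated.

With positive probability, for every $t$, at most $3\delta t$ of the first $t$ slots contain a loss or a batch. On this event $|Q(t)|\ge|Q(0)|+9t$ as long as only transfers have been used. The packets lost or added up to time $t$ therefore number $O(\delta)|Q(t)|$.

In the first part of a round, the total then stays below $3Z$, since the transfers are limited by the content of queue 1. In the second part, it stays below $x_1/(0.1-\gamma)$ until the last slot. So all packet counts above change by $O(\delta Z)$, and all bounds on shares change by $O(\delta)$. The constants do not depend on the round.

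For $\delta$ small enough compared with $\gamma$, we still have $p_3\le0.1$ throughout, and $p_1,p_3\le0.1-\gamma$ at the end. By induction over rounds, $|Q(t)|\to\infty$ on this event. A long run of batches leads from any state to the start of a round, so every state is transient. ∎

### D. Additional Queues

Suppose that an example has $k$ queues and that $m>k$. Give the new queues no input, and let every column serve each of them at rate one. The network remains admissible. The new queues empty in finite time and stay empty.

Let $\rho=\|(x_2,x_{k+1},\dots,x_m)\|_2$. Let $\pi(x)\in\mathbb R_+^k$ be $(x_1,\dots,x_k)$ with $x_2$ replaced by $\rho$. Give queue $i$ the weight $\mu_2(\pi(x))\,x_i/\rho$ if $i=2$ or $i>k$, and the weight $\mu_i(\pi(x))$ otherwise. At $\rho=0$, use $(\mu(\pi(x)),0,\dots,0)$. Once the new queues are empty, the chain is the original one.

The map $\pi$ is Lipschitz, and $|\pi(x)|$ is comparable to $|x|$. Fix $K$, and let $K'$ be much larger. Where $\rho\le2K'\ell(|x|)$, we have $\bar\mu_2(\pi(x))=o(1)$. Where $\rho\ge K'\ell(|x|)$, the ratios $x_i/\rho$ change by $O(K/K')$ over distance $K\ell(|x|)$, and they are at most $K/K'$ when $x_i\le K$. Letting $K'\to\infty$ proves (A1$_\ell$) and (A2).

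In cases (a) and (b), the new field has the potential $h\circ\pi$. It is $C^1$ for large $x$, because $\partial_2h=0$ at large states with $x_2=0$. In case (a), it is still comparable to $|x|$. This completes the proof of Theorem 2. ∎
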